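# The Worst-Case Price of Grounding Symbols for High-Level Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that build planning models from skills usually require them to be *grounded*: each proposition names a set of low-level states, and each operator is a true statement about those sets. We determine how much this can cost. Any exact set-theoretic model with $n$ propositions has a grounded equivalent with $2^n$ propositions, and in the worst case exponential growth is unavoidable. We give domains with abstract subgoal options and an unknown start state that have an exact model with $n$ propositions and polynomial size. Every exact grounded model of them has size $2^{\Omega(n)}$, whatever predicates are invented, even with conditional effects and derived predicates.

When the state is known and effects are unconditional, rapid mixing is a second obstruction. It yields deterministic domains with exact models of size $O(n^2)$ whose smallest exact grounded set-theoretic models have size $2^{n^{1/2+o(1)}}$. Neither lower bound needs a complexity assumption.

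## Introduction

An agent that acts in a continuous world and plans symbolically must get its symbols from somewhere. Konidaris, Kaelbling, and Lozano-Pérez (2014) proposed deriving them from its skills. In their framework a proposition names a set of low-level states, and a symbolic state denotes the intersection of the sets named by its true propositions. For an important class of skills they turn these sets into a PDDL domain. Much later work on predicate invention also treats a symbol as a test on the state.

Their conversion can produce an exponentially large model. One might hope that a better vocabulary would avoid this whenever the domain has a compact model at all. The hope is hard to test, because an invented predicate may name any set whatsoever.

We ask *whether a domain with a small planning model must have a small grounded one*. Consider a balance with $n$ jars of unknown weight on each side. A skill tops up one right-hand jar until it is at least as heavy as one left-hand jar. The right side is certain to weigh at least as much as the left precisely when the executed skills contain a perfect matching. A planner can track this with propositions such as *jar $u$ has already been counted*. These describe the planner's argument and say nothing, individually, about the jars. We will see that no small grounded vocabulary can replace them.

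Our main result is that *the worst-case price of grounding a polynomial-size model with $n$ propositions is $2^{\Theta(n)}$* (Theorems 1 and 2). The lower bound uses an unknown start state and skills that each set one variable. It applies even to models that solve only a small fraction of a family of tasks.

We then consider agents that know their state and use unconditional effects. Suppose random execution of the skills is reversible, with spectral gap $\delta$. An abstraction that resolves $H$ bits, using $P$ predicates and $K$ effects, must either mispredict more than a $\delta/8$ fraction of transitions or satisfy $\log(4P)\log(2K)\ge\delta H/5$ (Theorem 4). The same argument gives a nearly tight separation in a deterministic domain (Theorem 5). Extending that kind of separation to operators given by arbitrary circuits is equivalent to proving $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ (Theorem 6).

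## Background and Setting

### Options and Plans

We use the setting of Konidaris, Kaelbling, and Lozano-Pérez (2014). A *domain* has a state space $S$, a start set $Z\subseteq S$, and finitely many options (Sutton, Precup, and Singh 1999). Option $o$ has an initiation set $I_o$. For $X\subseteq I_o$, the image $\mathrm{Im}(X,o)$ is the set of states that can result from executing $o$ in $X$. An *abstract subgoal option* moves some state variables into a fixed set, independently of the starting state, and leaves the others alone.

A plan $o_1,\dots,o_\ell$ is *feasible* from $X_0$ if $X_{i-1}\subseteq I_{o_i}$ for all $i$, where $X_i=\mathrm{Im}(X_{i-1},o_i)$. It is feasible from a set exactly when it is feasible from each member. A goal $g\subseteq S$ is represented by an option $o_g$ that has initiation set $g$ and changes nothing. We write $\log$ for the base 2 logarithm.

### High-Level Models

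A *set-theoretic model* $M$ has a finite set $\mathcal P$ of propositions, an initial symbolic state $\sigma_0\subseteq\mathcal P$, and finitely many operators $\alpha=(o,\mathrm{pre},\mathrm{add},\mathrm{del})$. Operator $\alpha$ is labeled by option $o$, applies at any $\sigma\supseteq\mathrm{pre}$, and produces
$$\alpha(\sigma)=(\sigma\setminus\mathrm{del})\cup\mathrm{add}.$$
Several operators may share a label, and the planner may choose among them.

The model *certifies* a plan if some operator sequence with those labels applies from $\sigma_0$. It is *exact* if it certifies precisely the plans feasible from $Z$. Its *size* $|M|$ is the number of propositions and operators plus the total length of its lists.

An *extended model* may also have conditional add effects $(C,p)$, which make $p$ true if all of $C$ held before the operator, and derivation rules $C\to p$. Both count toward its size. It may delete propositions in any manner. It may also use further tests, such as negative conditions, to stop an operator, effect or rule from firing.

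A *task* is a set $R$ of options, other than $o_g$, that the agent is allowed to use. It is *solvable* if some sequence of options from $R$, followed by $o_g$, is feasible from $Z$. A model *solves* it if it certifies a plan of that form.

## Grounded Symbols

We use "grounded" in its semantic sense, which is unrelated to instantiating lifted schemas.

**Definition 1.** *Assign a set $G(p)\subseteq S$ to each proposition, and let $G(\sigma)=\bigcap_{p\in\sigma}G(p)$. This assignment grounds a set-theoretic model if $Z\subseteq G(\sigma_0)$ and, for every operator $\alpha$ with label $o$ and every $\sigma\supseteq\mathrm{pre}$,*
$$G(\sigma)\subseteq I_o,\qquad \mathrm{Im}(G(\sigma),o)\subseteq G(\alpha(\sigma)).$$
*A model is grounded if some assignment grounds it.*

This is the correctness property that Konidaris, Kaelbling, and Lozano-Pérez (2014) state for their operators, with the equality in their Theorem 2 relaxed to an inclusion. It also covers set-theoretic models whose propositions are classifiers and whose operators are correct at every low-level state. The sets $G(p)$ may be arbitrarily complex.

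The condition is imposed at every $\sigma\supseteq\mathrm{pre}$, reachable or not, so each operator must be justified by the meanings of its symbols. By induction, any plan certified from $\sigma$ is feasible from $G(\sigma)$.

**Definition 2.** *An assignment grounds an extended model if $Z\subseteq G(\sigma_0)$ and:*

1. *$G(\mathrm{pre})\subseteq I_o$ for each operator;*
2. *$\mathrm{Im}(G(\mathrm{pre}\cup C),o)\subseteq G(p)$ for each of its add effects $(C,p)$, where $C=\emptyset$ for an unconditional effect;*
3. *$G(C)\subseteq G(p)$ for each derivation rule $C\to p$.*

As in the original framework, a false proposition asserts nothing, so a negative fact about the world needs a proposition of its own. Every grounded set-theoretic model is a grounded extended model.

Grounding is always possible if each symbolic state receives its own proposition.

**Theorem 1.** *If a domain has an exact set-theoretic model with $n$ propositions and $K$ operators, then it has an exact grounded one with $2^n$ propositions and at most $2^nK$ operators.*

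*Proof.* For each symbolic state $\tau$ create a proposition $p_\tau$. Let $G(p_\tau)$ be the set of states from which every plan certified from $\tau$ is feasible. Start at $\{p_{\sigma_0}\}$. For each $\alpha$ applicable at $\tau$, create an operator with the same label that requires $p_\tau$, deletes everything, and adds $p_{\alpha(\tau)}$. The two models certify the same plans.

Exactness gives $Z\subseteq G(p_{\sigma_0})$. If $u$ is any plan certified from $\alpha(\tau)$, including the empty plan, then $ou$ is certified from $\tau$. Hence $G(p_\tau)\subseteq I_o$ and $\mathrm{Im}(G(p_\tau),o)\subseteq G(p_{\alpha(\tau)})$. $\square$

## Grounding When the Start State Is Unknown

A *Horn program* is a set of rules, each deriving an atom from at most two others. Some atoms are options, which serve as inputs. The program *accepts* a task $R$ if a distinguished atom $\mathsf{goal}$ can be derived from the inputs in $R$.

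Say that a state $s$ *blocks* $R$ if $s\in Z\setminus g$ and every option in $R$ is executable at $s$ and leaves it unchanged.

**Lemma 1.** *For every grounded extended model $M$ there is a Horn program with $O(|M|)$ atoms and rules that accepts every task $M$ solves and rejects every blocked task.*

*Proof.* Use $\mathsf{goal}$ and one atom for each proposition, each operator, and each option that labels an operator. Take the members of $\sigma_0$ as facts, and keep the derivation rules. For each operator $\alpha$ with label $o\ne o_g$, include $o\wedge\mathrm{pre}\to\alpha$, and $\alpha\wedge C\to p$ for each add effect. For each operator labeled $o_g$, include $\mathrm{pre}\to\mathsf{goal}$.

Every proposition that becomes true along a run using options in $R$ is derivable from $R$. Solved tasks are therefore accepted.

Suppose $s$ blocks $R$. By induction on derivations, every derived proposition $p$ has $s\in G(p)$, and every derived operator has $s\in G(\mathrm{pre})$ and a label in $R$. The step for add effects uses condition 2 and $\mathrm{Im}(\{s\},o)=\{s\}$. Deriving $\mathsf{goal}$ would give $s\in g$ by condition 1, so $R$ is rejected.

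Finally, split long rules using auxiliary atoms. $\square$

### Abstract Subgoal Options

**Theorem 2.** *For infinitely many $n$ there is a domain with start set $Z=S$ and $\mathrm{poly}(n)$ deterministic abstract subgoal options, each setting one variable, together with a family of solvable tasks, such that:*

1. *the domain has an exact set-theoretic model with $n$ propositions and size $\mathrm{poly}(n)$;*
2. *every grounded extended model $M$ solves at most an $O(|M|\,2^{-n/512})$ fraction of those tasks.*

*In particular, the smallest exact grounded model has size $2^{\Theta(n)}$.*

We have not optimized the constants. The proof applies the approximation method (Razborov 1985; Alon and Boppana 1987) to the program of Lemma 1. It uses the following form of the quasi-sunflower lemma.

**Lemma 2** (Rossman 2014). *There is an absolute constant $c$ with the following property. Let $t\ge1$ and $0<\pi,\epsilon\le1/3$, and let $R$ contain each element of a finite universe independently with probability $\pi$. If $\mathcal F$ is a family of more than $(ct\ln(1/\epsilon)/\pi)^t$ sets of size $t$, then some proper subset $Y$ of a member satisfies*
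$$\Pr[R\cup Y\text{ contains a member of }\mathcal F]\ge1-\epsilon.$$

*Proof of Theorem 2.* **The domain.** For large $k$, let $\Gamma$ be a 256-regular graph on $k$ vertices whose second adjacency eigenvalue is at most 32. Such graphs exist because $2\sqrt{255}<32$ (Friedman 2008). A vertex set $U$ with $|U|\le k/8$ spans at most
$$\tfrac12\big(256|U|^2/k+32|U|\big)\le32|U|$$
edges. Consequently any $t\le4k$ edges touch at least $t/32$ vertices.

Let $L$ be a power of two with $k^3\le L<2k^3$, and let $q=L^{64}$. A *link* is an edge $uv$ of $\Gamma$ together with a name in $\{0,\dots,q-1\}$ for each endpoint. Let $E$ be the set of all $128kq^2$ links. A naming $\rho$ of all the vertices selects one link per edge. We call this set $A_\rho$ of $128k$ links a *copy*.

Let $S=Z=[0,1]^E$. Each link $e$ is an option that is always executable and sets $x_e=1$. The goal holds when $\{e:x_e>1/2\}$ contains a copy. If a set $R$ of links contains no copy, its indicator vector blocks it. So $o_g$ is feasible exactly when the links already executed contain a copy. Our tasks are the $q^k$ copies.

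A set $Y$ of $t\le4k$ links that lies in some copy fixes the names of at least $t/32$ vertices. For uniform $\rho$, therefore,
$$\Pr[Y\subseteq A_\rho]\le q^{-t/32}=L^{-2t}.\tag{1}$$

**The small model.** For each vertex $v$, bit position $i\le\log q$ and bit $b$, use a proposition $\mathrm{may}(v,i,b)$, initially true. For each edge use $\mathrm{done}(uv)$, initially false.

Each link has two operators. One requires nothing and does nothing. The other requires the may-propositions that spell its two names, deletes those with the opposite bits, and adds $\mathrm{done}(uv)$. The goal operator requires every done-proposition.

Operators of the second kind can occur in one run precisely when they agree on names, so the model is exact. Its size is polynomial in $k$, and its number of propositions is
$$n=2k\log q+128k\le256k\log L.$$

**Approximating a grounded model.** Let the program from Lemma 1 have $N$ atoms. We show that it accepts at most an $NL^{-k/2}\le N2^{-n/512}$ fraction of copies. We may assume $N\le L^k$.

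Let $R$ contain each link independently with probability $\pi=1/L$, and put
$$\epsilon=\frac{\pi^{4k}}{4N(|E|+1)^{4k}}.$$
Then $\ln(1/\epsilon)=O(k\log L)$.

For each atom $x$ we build a family $\mathcal F_x$ of sets of at most $4k$ links. Start with $\mathcal F_e=\{\{e\}\}$ for each input and all other families empty. For as long as possible, add a new set $Y$ of at most $4k$ links to some $\mathcal F_x$ if either:

- (i) some rule deriving $x$ is such that $Y$ contains a member of $\mathcal F_y$ for each of its premises $y$; or
- (ii) $R\cup Y$ contains a member of the current $\mathcal F_x$ with probability at least $1-\epsilon$.

There are at most $N(|E|+1)^{4k}$ additions. Call $R$ *bad* if the event in (ii) fails for some addition of that kind. Then $\Pr[R\text{ is bad}]\le\pi^{4k}/4$. By induction on the additions, if $R$ is not bad and contains a member of $\mathcal F_x$, then $x$ is derivable from $R$.

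We claim that $\mathcal F_{\mathsf{goal}}$ is empty. Suppose it contains $Y$. Conditional on $Y\subseteq R$, the probability that $R$ contains a copy is at most $q^k\pi^{124k}=L^{-60k}\le1/2$. So with probability at least $\pi^{4k}/2$, the set $R$ contains $Y$ but no copy. Some such $R$ is not bad. It is both accepted and blocked, contradicting Lemma 1.

Next, each final family has at most
$$\big(4ckL\ln(1/\epsilon)\big)^t\le L^{7t/4}\tag{2}$$
minimal members of size $t$, for $1\le t\le4k$. Otherwise Lemma 2 and rule (ii) would put a proper subset of a minimal member into the family. The inequality in (2) holds for large $k$ because $k^2\log L=o(L^{3/4})$.

**Counting accepted copies.** Suppose $A_\rho$ is accepted. In a derivation of $\mathsf{goal}$, take the first atom $x$ such that $A_\rho$ contains no member of $\mathcal F_x$. It exists because $\mathcal F_{\mathsf{goal}}$ is empty, and it is not an input.

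For each premise $y$ of the rule deriving $x$, choose a minimal member of $\mathcal F_y$ inside $A_\rho$. By (i), their union has more than $4k$ links. There are at most two premises, so one of the chosen sets has more than $2k$ links. By (1) and (2), the fraction of copies containing such a minimal member, for any atom, is at most
$$N\sum_{t=2k+1}^{4k}L^{7t/4}L^{-2t}\le NL^{-k/2}.$$
This proves part 2. The last assertion follows from it and Theorem 1. $\square$

### Linear Classifiers

The goal above is a complicated set. A somewhat weaker separation holds even when the classifiers are simple and evaluating plans is easy. We use two domains, each with start set $Z=S$ and always-executable options $o_{uv}$ for $1\le u,v\le n$.

In the *balance domain* the state is $(a,b)\in[0,1]^{2n}$. Option $o_{uv}$ sets $b_v$ to $\max(a_u,b_v)$, and the goal is the halfspace $\sum_v b_v\ge\sum_u a_u$.

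Its *abstract subgoal variant* has further variables $x_{uv}\in[0,1]$, and $o_{uv}$ only sets $x_{uv}=1$. The goal is a union of $n^2+1$ halfspaces: either $\sum_v b_v\ge\sum_u a_u$, or $a_u-b_v>1-x_{uv}$ for some $u,v$.

**Theorem 3.** *Both domains have exact set-theoretic models with $4n$ propositions and size $O(n^2)$, and plan feasibility is decidable in polynomial time. In both, every grounded extended model that solves all solvable tasks has size at least $2^{n^{1/3-o(1)}}$.*

*Proof.* View a set $R$ of executed options as a bipartite graph. If it contains a perfect matching, the goal holds. In the balance domain, sum $b_v\ge a_u$ over the matching. In the variant, either the same inequalities hold or one of the other halfspaces contains the state.

If $R$ has no perfect matching, Hall's theorem gives a left set $U$ whose neighborhood $W$ is smaller than $U$. Then $a=\mathbf 1_U$ and $b=\mathbf 1_W$, with $x=\mathbf 1_R$ in the variant, blocks $R$. Feasibility is thus a matching test.

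For the small model, give each vertex propositions *free*, initially true, and *counted*, initially false. Option $o_{uv}$ has an operator that does nothing, and another that requires both endpoints to be free and changes them to counted. The goal requires every vertex to be counted.

For a grounded model $M$ that solves all solvable tasks, the program of Lemma 1 accepts exactly the graphs with a perfect matching. Unrolling its $O(|M|)$ rounds of inference gives a monotone circuit of size $O(|M|^2)$. Monotone circuits for bipartite perfect matching have size at least $2^{n^{1/3-o(1)}}$ (Cavalar et al. 2025). $\square$

Any stronger monotone bound for matching transfers in the same way. The variant has a polynomial-size description by preconditions and effects, so no choice of symbols makes the conversion of such descriptions to grounded PDDL polynomial in general.

## Grounding When the State Is Known

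We now allow the agent to know its state. The obstruction is that a set-theoretic operator writes constants, and so can only carry information forward by leaving propositions alone. If the skills mix the state quickly, no informative test keeps its value for long.

Let $X_0,X_1,\dots$ be a stationary reversible Markov chain on $S$, with law $\mu$ and transition operator $Q$. For instance, it may arise from executing skills at random. It has *gap* $\delta\in(0,1]$ if
$$\langle f,Qf\rangle\le(1-\delta)\langle f,f\rangle$$
for every $f\in L^2(\mu)$ with mean zero.

Fix measurable sets $G(p)$ and let $\phi(s)=\{p:s\in G(p)\}$. An *effect* is a map $e(\sigma)=(\sigma\setminus\mathrm{del})\cup\mathrm{add}$. It is *valid* on a step $(s,s')$ if $e(\phi(s))\subseteq\phi(s')$.

**Definition 3.** *A list of effects tracks a trajectory $s_0,\dots,s_T$ to $H$ bits if it contains effects $e_1,\dots,e_T$, valid on the successive steps, whose composition $w=e_T\circ\dots\circ e_1$ satisfies $\mu\big(G(w(\phi(s_0)))\big)\le2^{-H}$.*

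**Lemma 3.** *Suppose there are $P\ge2$ propositions and $K\ge1$ effects. Let $d,T\ge1$ be integers with $T\le H/(d+\log K)$, and let $\theta=1-\delta+\delta2^{-d}$. Then*
$$\Pr[X_0,\dots,X_T\text{ is tracked to }H\text{ bits}]\le2P^d\theta^T.$$

*Proof.* For each sequence $c$ of propositions we define a set $B_c$, starting with $B_\emptyset=S$. Call $p$ *common at $c$* if $\mu(B_c\cap G(p))>\mu(B_c)/2$. Put $B_{cp}=B_c\setminus G(p)$ if $p$ is common, and $B_{cp}=B_c\cap G(p)$ otherwise. Then $\mu(B_c)\le2^{-|c|}$.

Given a tracked trajectory, choose a longest $c$ with $|c|\le d$ such that $B_c$ contains the whole trajectory.

*Case $|c|=d$.* Let $B=B_c$. For $f$ supported on $B$, the gap and Cauchy–Schwarz give
$$|\langle f,Qf\rangle|\le\langle|f|,Q|f|\rangle\le(1-\delta)\|f\|^2+\delta\langle|f|,1\rangle^2\le\theta\|f\|^2.$$
The self-adjoint operator $Q_B=\mathbf 1_BQ\mathbf 1_B$ thus has norm at most $\theta$. The chain stays in $B$ with probability $\langle\mathbf 1_B,Q_B^T\mathbf 1_B\rangle\le\theta^T$. This case therefore has probability at most $P^d\theta^T$.

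*Case $|c|<d$.* Let $U$ be the set of propositions deleted by none of $e_1,\dots,e_T$, so that $w(\sigma)=w(\emptyset)\cup(\sigma\cap U)$. By validity, once the trajectory enters $G(p)$ for some $p\in U$, it stays there.

If $p\in U$ holds at $s_0$, it holds throughout. It must then be common at $c$, or $cp$ would be a longer choice. If $p\in U$ is common at $c$, it must hold at $s_T$. Otherwise it would fail throughout, and again $cp$ would be a longer choice. Validity also gives $w(\emptyset)\subseteq\phi(s_T)$. Therefore
$$\hat\sigma=w(\emptyset)\cup\{p\in U:p\text{ is common at }c\}$$
satisfies $w(\phi(s_0))\subseteq\hat\sigma\subseteq\phi(s_T)$.

Thus $s_T\in G(\hat\sigma)$ and $\mu(G(\hat\sigma))\le2^{-H}$. But $\hat\sigma$ depends only on $c$ and $e_1,\dots,e_T$, for which there are at most $P^dK^T$ choices. Since $X_T$ has law $\mu$, this case has probability at most
$$P^dK^T2^{-H}\le P^d2^{-dT}\le P^d\theta^T.\qquad\square$$

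The lemma also constrains learned models that make mistakes. The next theorem ignores preconditions, and credits the model whenever any of its effects gives the right successor. It therefore covers probabilistic operators, with each outcome counted as an effect.

**Theorem 4.** *Let a stationary reversible chain have gap $\delta$. Let $\phi$ consist of $P\ge1$ measurable predicates, with every value of $\phi$ having probability at most $2^{-H}$. Given $K\ge1$ unconditional effects, let $\eta$ be the probability that none maps $\phi(X_0)$ to $\phi(X_1)$.*

1. *If $\eta\le\delta/8$, then $\log(4P)\log(2K)\ge\delta H/5$.*
2. *Along any sequence of instances with $\log(4P)\log(2K)=o(H)$, we have $\eta\ge\delta/2-o(1)$.*

*Proof.* We may assume $\eta\le1/2$. Add the complement of each predicate, and extend each effect to update the complements. A trajectory whose steps are all correctly predicted is then tracked to $H$ bits.

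Call a step $(s,s')$ *good* if both it and $(s',s)$ are correctly predicted. By reversibility, a step is good with probability at least $1-2\eta$. Let $A$ be $Q$ restricted to good steps. It is self-adjoint, so for even $T$ the spectral theorem and Jensen's inequality give
$$\Pr[\text{all }T\text{ steps are good}]=\langle1,A^T1\rangle\ge\langle1,A1\rangle^T\ge(1-2\eta)^T.$$
Let $T$ be the largest even integer at most $H/(d+\log K)$. By Lemma 3, or trivially if $T=0$,
$$(1-2\eta)^T\le2(2P)^d\,(1-\delta+\delta2^{-d})^T.\tag{3}$$

For part 1 take $d=1$. Since
$$\frac{1-\delta/4}{1-\delta/2}\ge1+\delta/4\ge2^{\delta/4},$$
inequality (3) gives $T\le4\log(4P)/\delta$. Hence $H/\log(2K)<T+2\le5\log(4P)/\delta$.

For part 2 fix $d$. Then $T/\log(4P)\to\infty$, and taking $T$th roots in (3) gives $2\eta\ge\delta(1-2^{-d})-o(1)$. Now let $d$ grow. $\square$

For example, suppose a robot points a tool using six skills, which rotate it by $\pm\arccos(-3/5)$ about the three coordinate axes. Averaging over these rotations has norm at most $\sqrt5/3<3/4$ on mean-zero functions on the sphere (Lubotzky, Phillips, and Sarnak 1986). If each abstract state has angular diameter at most $\epsilon$, we may take $H=2\log(1/\epsilon)$. Any such abstraction with $\mathrm{polylog}(1/\epsilon)$ predicates and effects therefore mispredicts at least a $1/8-o(1)$ fraction of transitions.

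By contrast, turning a dial by $\pm2^{-j}$ of a revolution, for $j\le\ell$, is tracked without error by $\ell$ binary digits and $O(\ell^2)$ effects.

## Planning at a Switchboard

Rapid mixing does not prevent a compact ungrounded model. The *switchboard domain* has $n\ge2$ lamps, with state $z\in\mathbb F_2^n$, and $m=6n$ buttons. Pressing button $i$, which is possible only at the board, adds a vector $h_i$ to $z$. We choose the vectors so that
$$\frac1m\sum_i(-1)^{a\cdot h_i}\le\frac12\quad\text{for all }a\ne0.\tag{4}$$
By Hoeffding's inequality, a random choice fails with probability at most $2^ne^{-m/8}<1$.

Lamp $j$ lies at the end of a corridor. Option $\mathrm{enter}_j$ moves the agent from the board to location $(j,0)$. Option $\mathrm{walk}$ moves it from $(j,i-1)$ to $(j,i)$, for $i\le m$. At $(j,m)$, option $\mathrm{exit}_b$ is available exactly when $z_j=b$, and returns the agent to the board. The agent starts at the board with $z=0$.

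**Theorem 5.** *The switchboard domain has an exact set-theoretic model of size $O(n^2)$. Every exact grounded set-theoretic model with $P$ propositions and $K$ operators satisfies*
$$\log(2P)\log(2K)\ge n/3,$$
*and so has size $2^{\Omega(\sqrt n)}$. There is an exact grounded set-theoretic model of size $2^{O(\sqrt{n\log n})}$.*

*Proof.* **The small model.** Record the location, the parity $y_i$ of the number of presses of each button, and an accumulator bit, using one proposition per value. Entering a corridor clears the accumulator. The step to $(j,i)$ adds $y_i(h_i)_j$ to it, using four operators. At the end of the corridor the accumulator equals $z_j$, and the exit operators test it.

**The lower bound.** Let $\mu$ be uniform on the states with the agent at the board, and let the chain press a random button. The chain is reversible, and the averages in (4) are its nontrivial eigenvalues. So it has gap $1/2$, and the $h_i$ span $\mathbb F_2^n$.

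We claim that the effects of an exact grounded model track every trajectory $z_0,\dots,z_T$ to $n$ bits. Take a plan that reaches $z_0$, follows the trajectory, and then visits every lamp, using the exits that match $z_T$. It is feasible, so some run certifies it.

Along that run the actual state $s$ lies in the grounding of the symbolic state. Applying Definition 1 at $\phi(s)$ shows that each effect used is valid on its step. Let $\sigma$ be the symbolic state at the end of the trajectory, and let $w$ compose the effects used during it. Then $\sigma\subseteq w(\phi(z_0))$. The remaining visits are feasible from all of $G(\sigma)$, so $z_T$ is the only board state in $G(\sigma)$. This proves the claim. It also shows that there are at least $2^n$ symbolic states, so $P\ge2$.

Lemma 3 with $d=1$ and $T=\lfloor n/\log(2K)\rfloor$ gives $1\le2P(3/4)^T$, which also holds if $T=0$. Hence
$$n/\log(2K)<2.5\log(2P)+1\le3\log(2P).$$

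**The upper bound.** Let $\beta=\lceil\sqrt{n/\log n}\rceil$, and split the lamps into $\beta$ blocks of size at most $\lceil n/\beta\rceil$. Let $\mathcal V$ be the set of subspaces spanned by at most $2\beta$ of the $h_i$.

For $V\in\mathcal V$, choose a set $J_V$ of $\dim V$ coordinates onto which $V$ projects bijectively. Let $r_V(z)$ be the unique member of $z+V$ that vanishes on $J_V$. Pressing a button with $h_i\in V$ leaves $r_V(z)$ unchanged. Also, $z|_{J_V}$ determines $z-r_V(z)$. Given $z|_{J_V}$, each of $z_j$ and $r_V(z)_j$ therefore determines the other.

Use propositions for the location, for $z_j=b$, and for $r_V(z)_j=b$, with their literal meanings. Initially include all that hold at the start. The enter, walk and exit operators change only the location. There is an $\mathrm{exit}_b$ operator at $(j,m)$ for each $V$ and each assignment to $z|_{J_V}$ and $r_V(z)_j$ that implies $z_j=b$.

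Button $i$ has an operator for each pair $V,V'\in\mathcal V$ containing $h_i$, each block $D$, and each satisfiable assignment to
$$z|_{J_V}\quad\text{and}\quad r_V(z)|_{J_{V'}\cup D}.$$
It requires this assignment and that the agent is at the board. The assignment determines $z$ on $J_V\cup J_{V'}\cup D$, and hence $r_{V'}(z)|_D$. The operator deletes everything except the location and the propositions about $r_V$ and $r_{V'}$. It adds $r_{V'}(z)|_D$ and the new values of $z$ on $J_V\cup J_{V'}$. The model is grounded, so every certified plan is feasible.

Conversely, divide the presses of a feasible plan into consecutive epochs of length $\beta$, the last possibly shorter. Let $V_t$ be the span of the presses in epochs $t-1$ and $t$, treating missing epochs as empty. During epoch $t$ use $V=V_t$ and $V'=V_{t+1}$, and take the blocks in order.

By induction, throughout epoch $t$ the symbolic state contains $z|_{J_{V_t}}$ and all of $r_{V_t}(z)$. When the epoch is complete it contains the same data for $V_{t+1}$. Every press and exit thus has an applicable operator, so the plan is certified.

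Since $|\mathcal V|\le(m+1)^{2\beta}$, the size is $2^{O(\beta\log n+n/\beta)}=2^{O(\sqrt{n\log n})}$. $\square$

### Richer Operators

Conditional effects describe the switchboard compactly, so Theorem 5 depends on the set-theoretic language. We now show what a separation against all efficient operators would require.

Call a domain *$t$-simple* if its options are deterministic, it has one start state, and it has an exact set-theoretic model of size at most $t$ with two further properties. Every option labels an operator, and at most one operator per option applies in any reachable symbolic state. The switchboard is $O(n^2)$-simple.

A *circuit abstraction* maps each reachable state $s$ to a fixed-length bit string $\phi(s)$. For each option it has a Boolean circuit that computes, from $\phi(s)$, whether the option is executable and the string of the successor. Its size is the total size of these circuits, including inputs.

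**Theorem 6.** *All $t$-simple domains have circuit abstractions of size $\mathrm{poly}(t)$ if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* Make the model deterministic at every symbolic state by always using the first applicable operator. Call two symbolic states equivalent if the same plans are then certified from both. A distinguishing plan can be guessed one step at a time, so equivalence is in PSPACE. The least state $\mathrm{can}(\sigma)$ equivalent to $\sigma$ is therefore computable in polynomial space.

If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then $\mathrm{can}$ has polynomial-size circuits. When a plan reaches low-level state $s$ and symbolic state $\sigma$, put $\phi(s)=\mathrm{can}(\sigma)$. This is well defined, because the plans certified from $\sigma$ are those feasible from $s$. Each circuit tests and applies an operator, and then applies $\mathrm{can}$.

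Conversely, fix a machine that decides a PSPACE-complete language in polynomial space, and an input length $\ell$. Simulate it by a deterministic set-theoretic model of polynomial size, with propositions for the tape, head and control state (Bylander 1994). For the first $\ell$ steps, only options $\mathrm{load}_0$ and $\mathrm{load}_1$ are available, and they write the input. After that, $\mathrm{step}$ is always available and idles once the machine halts, while $\mathrm{accept}$ is available once it has accepted.

Let the domain's states be the equivalence classes of reachable symbolic states. This domain is $\mathrm{poly}(\ell)$-simple. Loading any rejected input leads to the same state $s^*$, from which the feasible plans are the repetitions of $\mathrm{step}$. Loading an accepted input leads to a state with different feasible plans. Its string differs from $\phi(s^*)$, since the string and circuits determine the feasible plans.

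Chaining $\ell$ copies of the load circuits and comparing the result with $\phi(s^*)$ now decides the language with polynomial-size circuits. Lengths with no rejected input are trivial. $\square$

## Related Work

The framework and the exponential conversion are due to Konidaris, Kaelbling, and Lozano-Pérez (2014), who later developed a probabilistic version (2018). Predicate invention systems (Silver et al. 2023; Yang et al. 2025) search for state classifiers that support planning. Bonet and Geffner (2020) recover a symbolic model from a state graph. We know of no earlier size separation between grounded and unrestricted models that holds for every vocabulary.

The closest work on arbitrary encodings is by Asai and Muise (2020). They relate STRIPS effects to cube-like graphs and bound the number of actions by an edge chromatic number, which is essentially the degree. Theorem 4 gives a bound that grows with the resolution even at constant degree, and it tolerates errors. Nebel (2000) proves limits on compiling between planning languages, including on removing conditional effects. Our separations hold within one language and isolate the cost of a semantic requirement.

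Sound inference from partial information has been connected to monotone circuits before, for constraint propagation (Bessiere et al. 2009) and hazard-free circuits (Ikenmeyer et al. 2018). Lemma 1 is in the same spirit. The counting in Theorem 2 follows Razborov (1985), Rossman (2014), and Cavalar, Kumar, and Rossman (2020). Our contribution there is the reduction, and a domain whose exact model matches the exponent.

Lemma 3 uses the standard confinement bound for expander walks (Ajtai, Komlós, and Szemerédi 1987). The walk inequality in Theorem 4 is the even case of that of Blakley and Roy (1965). The upper bound in Theorem 5 borrows the idea of incremental rebuilding from data structures (Overmars 1983).

Ungrounded propositions resemble auxiliary variables in program proofs (Owicki and Gries 1976). Requiring a representation to be a function of the state resembles strong history independence, whose cost for comparison-based heaps and queues was established by Buchbinder and Petrank (2003).

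## Discussion and Conclusions

An agent's skills can determine a sufficient grounded vocabulary even when every such vocabulary gives a far larger model than necessary. Our small models record commitments, which items have been counted, and which buttons have been pressed. By the proof of Theorem 1, each of their symbolic states has a meaning as a set of low-level states. The expense comes from requiring that meaning to be the intersection of separate meanings for the propositions.

These results concern model size in the worst case. They do not say that typical robot domains are hard, or that small models are always easy to search, and they do not treat symbols grounded as distributions. They do show that *a method restricted to grounded symbols cannot always find a compact model when one exists*, however much data or computation it has. A method with that guarantee must be able to invent symbols for its own bookkeeping as well as for the world.
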